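\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\thesection}{\Roman{section}}

\title{Separation, clustering and isolation of solutions in the planted RB model with $p<1-1/k$: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The planted RB model is a constraint satisfaction problem with growing domains and a hidden solution. Xu and Zhang described its solution space through four constraint densities: the independent, clustering, satisfiability and isolated points. We give a short, self-contained proof of the properties they derived at these points, for arity $k\ge2$, domain size $n^\alpha$ with $\alpha>0$, and tightness $0<p<1-1/k$. It uses one first moment bound and the fact that the planted solution is uniform among the solutions of the instance. This fact replaces their optimization over triples of assignments, a numerical check, and the sharp second moment estimate behind their count of cluster-regions. Under the same assumptions we show that there is no giant cluster at densities between $r_s/k$ and the satisfiability point $r_s$. This corrects a part of their phase diagram that was stated without proof.
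\end{abstract}

\noindent\textbf{Keywords:} constraint satisfaction problem, planted model, solution space structure, clustering, first moment method.

\section{Introduction}

Random constraint satisfaction problems (CSPs) are studied both as test cases for algorithms and as models of spin glasses \cite{mm}. In the RB model of Xu and Li \cite{xuli}, the domains grow with the number $n$ of variables, and the satisfiability threshold $r_s$ can be located exactly. Requiring a chosen assignment $S$ to be a solution gives the planted RB model, a standard source of hard satisfiable benchmarks \cite{xbhl}.

Xu, Zhang, Liu and Gong \cite{xzlg} proved that, just below $r_s$, the solutions of the random model split into many distant cluster-regions. Xu and Zhang \cite{xz} then drew the phase diagram of the planted model, for arity $k$, tightness $p<1-1/k$ and domain size $n^\alpha$ with $\alpha>1/k$. Their main result says that four things happen, with high probability, as the constraint density $r$ grows.
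\begin{enumerate}
\item Above the independent point $r_{id}$, a gap of linear width separates the solutions near $S$ from all others.
\item Between the clustering point $r_d$ of the random model and $r_s$, the solutions form exponentially many distant cluster-regions, each holding an exponentially small share.
\item Above $r_s$, only solutions near $S$ remain.
\item Above the isolated point $r_{is}$, no other solution is near $S$.
\end{enumerate}

Most of the work lies in the second statement. In \cite{xz} the expected number of solution pairs is computed by classifying triples of assignments and maximizing over three variables. The result is compared numerically with its counterpart in the random model. The count of regions is then taken over from \cite{xzlg}, where it rests on the sharp second moment estimate of \cite{xuli}. One can instead transfer the results of \cite{xzlg} by showing that the planted and random distributions are close (see \cite{xbhl,zhou}), but that route needs the same sharp estimate.

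In this paper we prove all four statements for $k\ge2$, $0<p<1-1/k$ and every $\alpha>0$, without computing the probability that two further assignments are both solutions. The key is the identity
\[
\E\,\frac{\text{number of solution pairs at distance }j}{\text{number of solutions}}
=\E\,(\text{number of solutions at distance $j$ from }S).
\]
Markov's inequality turns it into a bound on all pairs, so the first moment that gives statements 1, 3 and 4 also gives statement 2.

The ingredients are known. The first moment calculation, and its use for statements 1, 3 and 4, are those of \cite{xz}, which we reprove in a compact form. The identity above is an instance of the planting, or Nishimori, identity \cite{aco,kz,zk}. Building regions from a gap in distances goes back to \cite{mmz,acr}, and bounding a region by its pairs follows \cite{xzlg}. Our contribution is to obtain the clustering statement directly from that identity.

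Like the arguments of \cite{xz}, our theorems say what happens \emph{above} $r_{id}$, $r_d$ and $r_{is}$, and do not assert that these three points are sharp. The diagram in \cite{xz} also shows a giant cluster below $r_d$, which is not proved there. We show that no giant cluster exists for $r_s/k<r<r_s$, a range that contains both $r_{id}$ and $r_d$.

Sec.~\ref{sec:def} gives the definitions. Sec.~\ref{sec:id} treats $r_{id}$ and $r_s$, Sec.~\ref{sec:cl} treats $r_d$, and Sec.~\ref{sec:is} treats $r_{is}$; these three sections contain the whole proof. Sec.~\ref{sec:pd} assembles and corrects the phase diagram, and Sec.~\ref{sec:en} recovers the energy profile found in \cite{xz}.

\section{Definitions of the random and planted RB model}\label{sec:def}

Throughout, we fix an integer $k\ge2$ and reals $\alpha>0$, $r>0$ and $0<p<1-1/k$, and we put $q=1-p$. There are $n$ variables, each with $d=n^\alpha$ values. A \emph{constraint} consists of a scope of $k$ distinct variables and a set of $qd^k$ compatible tuples of their values. An \emph{instance} is a list of $t=rn\ln n$ constraints, and a \emph{solution} is an assignment that satisfies all of them. As usual we treat $d$, $t$ and $qd^k$ as integers. Rounding changes $\alpha,r,p$ by $o(1)$, which is harmless because our hypotheses are strict inequalities.

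The random RB model picks an instance uniformly. The planted RB model first picks a uniform assignment $S$. It then draws the $t$ constraints independently, each with a uniform scope and a uniform compatible set among those containing the tuple of $S$. All probabilities below refer to the planted model, and ``w.h.p.'' means with probability tending to $1$ as $n\to\infty$.

Distances are Hamming distances. A \emph{cluster} is a connected component of the set of solutions, where solutions at distance $1$ are adjacent. A \emph{cluster-region} is a union of clusters. We count solutions as follows:
\begin{itemize}
\item $X\ge1$ is the number of solutions, and $Y_j$ is the number at distance $j$ from $S$;
\item $Y[a,b]$ is the number of solutions whose distance from $S$ lies in $[an,bn]$;
\item $Z[a,b]$ is the number of ordered pairs of solutions, possibly equal, whose distance lies in $[an,bn]$.
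\end{itemize}

For $0\le x\le1$ define
\begin{align*}
h(x)&=\alpha x+r\ln\bigl(q+p(1-x)^k\bigr),\\
g(x)&=h(x)+h(1)=\alpha(1+x)+r\ln\bigl(q^2+pq(1-x)^k\bigr),
\end{align*}
and let $\mu=d^nq^t=n^{nh(1)}$. Our $g$ is the function $g$ of \cite{xz}, and our $h$ is $\alpha$ times theirs. The four points are
\[
r_{id}=\frac{\alpha}{kp},\qquad r_s=-\frac{\alpha}{\ln q},\qquad r_{is}=\frac{1+\alpha}{kp},
\]
and $r_d$, the least $r$ for which $g$ has a root in $[0,1]$. Since $h(0)=0$, $h'(0)=\alpha-rkp$ and $h(1)=\alpha+r\ln q$, we have
\begin{equation}\label{eq:dict}
r>r_{id}\iff h'(0)<0,\qquad r>r_s\iff h(1)<0,\qquad r>r_{is}\iff h'(0)<-1.
\end{equation}

\section{The independent phase transition and the transition at $r_s$}\label{sec:id}

We begin with the two facts on which the proof rests.

\begin{lemma}\label{lem:first}
The function $h$ is convex on $[0,1]$, and
\begin{equation}\label{eq:Yj}
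\E Y_j\le\binom nj n^{nh(j/n)}\qquad(0\le j\le n).
\end{equation}
Consequently, for $0\le a\le b\le1$,
\begin{equation}\label{eq:Yab}
\E Y[a,b]\le2^n\,n^{n\max\{h(a),h(b)\}}.
\end{equation}
\end{lemma}

\begin{proof}
For $x<1$ we have $h'(x)=\alpha-rkp/w(1-x)$, where $w(y)=qy^{1-k}+py$. On $(0,1]$ we have $w'(y)\le p-(k-1)q=1-kq<0$. Hence $h'$ is increasing.

Fix $S$ and an assignment $A$ at distance $j$ from it. A scope misses the $j$ variables where they differ with probability $u_j=\binom{n-j}{k}/\binom nk\le(1-j/n)^k$, and then $A$ satisfies the constraint. Otherwise $A$ satisfies it with probability $(qd^k-1)/(d^k-1)\le q$. So $A$ is a solution with probability at most $(q+pu_j)^t$. There are at most $\binom njd^j$ choices of $A$, which gives \eqref{eq:Yj}. Summing over $j$ and using convexity gives \eqref{eq:Yab}.
\end{proof}

\begin{lemma}\label{lem:unif}
Given the instance, $S$ is uniform among its solutions. Moreover,
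\[
\E\,\frac{Z[a,b]}{X}=\E Y[a,b]\qquad\text{and}\qquad\E\,\frac1X\le\frac1\mu .
\]
\end{lemma}

\begin{proof}
Let $N$ be the number of instances. Each assignment solves exactly $q^tN$ of them. So every pair $(I,S)$ in which $S$ solves $I$ has the same probability $1/(\mu N)$, and $S$ is uniform given $I$. The average of $Y[a,b]$ over the $X$ choices of $S$ is $Z[a,b]/X$, which proves the identity. Finally, $I$ has probability $X(I)/(\mu N)$, so each satisfiable instance contributes $1/(\mu N)$ to $\E(1/X)$.
\end{proof}

\begin{theorem}[independent point]\label{thm:id}
If $r>r_{id}$, then $h(b)<0$ for some $b\in(0,1]$. For every such $b$ and every fixed $\epsilon\in(0,b)$, w.h.p.\ no solution has distance from $S$ in $[\epsilon n,bn]$.
\end{theorem}

\begin{proof}
Such a $b$ exists by \eqref{eq:dict}. Convexity gives $h(\epsilon)\le(\epsilon/b)h(b)<0$, so $\E Y[\epsilon,b]\to0$ by \eqref{eq:Yab}.
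\end{proof}

As in \cite{xz}, the solutions within distance $\epsilon n$ of $S$ are then called the \emph{planted cluster}. This set has diameter at most $2\epsilon n$, lies at distance at least $(b-\epsilon)n$ from all other solutions, and contains the cluster of $S$.

\begin{theorem}[satisfiability point]\label{thm:s}
Fix $\epsilon\in(0,1)$. If $r>r_s$, then w.h.p.\ every solution is within distance $\epsilon n$ of $S$. If $r<r_s$, then w.h.p.
\begin{equation}\label{eq:X}
\mu/n\le X\le n2^n\mu,
\end{equation}
and all but a fraction $o(1)$ of the solutions are at distance more than $(1-\epsilon)n$ from $S$.
\end{theorem}

\begin{proof}
If $r>r_s$, then $h'(0)\le h(1)<0$, and Theorem~\ref{thm:id} applies with $b=1$.

If $r<r_s$, then $h(1)>0$, and \eqref{eq:Yab} gives $\E X=\E Y[0,1]\le2^n\mu$. Markov's inequality, applied to $X$ and to $1/X$, gives \eqref{eq:X}. Since $h(1-\epsilon)\le(1-\epsilon)h(1)$, we also have $\E Y[0,1-\epsilon]\le2^n\mu^{1-\epsilon}$. Hence w.h.p.\ $Y[0,1-\epsilon]/X\le n^22^n\mu^{-\epsilon}=o(1)$.
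\end{proof}

\section{The clustering phase transition}\label{sec:cl}

We now show that the planted model clusters on the same range of densities, and with the same gap, as was found for the random model in \cite{xzlg}.

\begin{theorem}[clustering point]\label{thm:cl}
We have $r_{id}<r_d<r_s$. If $r_d<r<r_s$, then $\{x:g(x)<0\}$ is a nonempty open subinterval of $(0,1)$. For any fixed $a<b$ in this interval, the following hold w.h.p.
\begin{enumerate}
\item[(i)] No two solutions have distance in $[an,bn]$.
\item[(ii)] The solutions split into cluster-regions of diameter less than $an$. Different regions are more than $(b-a)n$ apart, and more than $bn$ apart if $b\ge2a$.
\item[(iii)] Each region holds at most a fraction $n2^{n/2}\mu^{-1/2}=n^{-(h(1)/2-o(1))n}$ of the solutions. In particular, there are at least $n^{(h(1)/2-o(1))n}$ regions, where $h(1)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
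First, $r_{id}<r_s$, because $-\ln q<p/q<kp$. The minimum of $g$ is continuous and strictly decreasing in $r$. It is positive for $r\le r_{id}$, where $h\ge0$ and $h(1)>0$. It is negative at $r=r_s$, where $g=h$ and $h'(0)<0$. So it vanishes at exactly one density, which is $r_d$ and lies in $(r_{id},r_s)$. For $r_d<r<r_s$, the convex function $g$ has a negative minimum and is positive at $0$ and $1$. This gives the interval.

Note that $h(a)<g(a)<0$. By Lemma~\ref{lem:unif}, \eqref{eq:Yab} and Markov's inequality, w.h.p.
\begin{equation}\label{eq:Z}
\frac{Z[a,b]}{X}\le n2^n\,n^{n\max\{h(a),h(b)\}}
\qquad\text{and}\qquad
\frac{Z[0,a]}{X}\le n2^n .
\end{equation}
Assume that \eqref{eq:X} and \eqref{eq:Z} hold and that $n$ is large.

(i) Multiply the first bound in \eqref{eq:Z} by $X\le n2^nn^{nh(1)}$. Since $g=h+h(1)$, we get
\[
Z[a,b]\le n^24^n\,n^{n\max\{g(a),g(b)\}}<1 .
\]

(ii) Join two solutions if their distance is at most $(b-a)n$, and take the connected components as regions. Follow a path from a solution $A$. By (i), no step can take the distance to $A$ from below $an$ to $an$ or more. So every region has diameter less than $an$. Different regions are more than $(b-a)n$ apart by construction. If $b\ge2a$, this distance exceeds $an$, and hence exceeds $bn$ by (i).

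(iii) Every ordered pair of solutions in a region $R$ is counted by $Z[0,a]$. Therefore
\[
\Bigl(\frac{|R|}{X}\Bigr)^2\le\frac{Z[0,a]}{X^2}\le\frac{n2^n}{X}\le\frac{n^22^n}{\mu}.\qedhere
\]
\end{proof}

The exponent of $\E Z$ computed in \cite{xz} is the maximum of $g$ and a second function. So every distance excluded by that computation is also excluded by (i), and the two functions need not be compared.

\section{The isolated phase transition}\label{sec:is}

At distances $o(n)$ from $S$, we bound the binomial coefficient in \eqref{eq:Yj} by $n^j$ in place of $2^n$.

\begin{theorem}[isolated point]\label{thm:is}
If $r>r_{is}$, there is a constant $\delta>0$ such that w.h.p.\ $S$ is the only solution within distance $\delta n$ of $S$. If also $r>r_s$, then w.h.p.\ $S$ is the only solution.
\end{theorem}

\begin{proof}
By \eqref{eq:dict}, there are $c>1$ and $\delta\in(0,1)$ with $h(x)\le-cx$ on $[0,\delta]$. Then \eqref{eq:Yj} gives
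\[
\sum_{1\le j\le\delta n}\E Y_j\le\sum_{j\ge1}n^{(1-c)j}\longrightarrow0 .
\]
For the last claim, apply Theorem~\ref{thm:s} with $\epsilon=\delta$.
\end{proof}

\section{Phase diagram of the planted RB model}\label{sec:pd}

Theorems~\ref{thm:id}--\ref{thm:is} give the following diagram for $k\ge2$, $\alpha>0$ and $0<p<1-1/k$.

\begin{center}
\begin{tabular}{ll}
\hline
Density & Solution space, w.h.p.\\
\hline
$r>r_{id}$ & the planted cluster is separated from all other solutions\\
$r_d<r<r_s$ & exponentially many distant cluster-regions, each with a tiny share\\
$r>r_s$ & only the planted cluster remains\\
$r>r_{is}$ & the planted cluster is the single point $S$\\
\hline
\end{tabular}
\end{center}

As stated in \cite{xz}, the point $r_{is}$ can lie below $r_d$, between $r_d$ and $r_s$, or above $r_s$. Indeed, $g/\alpha$ depends on $r$ and $\alpha$ only through $r/\alpha$, so the ratios $1<r_d/r_{id}<r_s/r_{id}<k$ do not depend on $\alpha$. Meanwhile $r_{is}/r_{id}=1+1/\alpha$ takes every value in $(1,k+1)$ as $\alpha$ runs over $(1/k,\infty)$.

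The rest of this section is not needed for the theorems above. It explains why their converses at $r_{id}$ and $r_{is}$ cannot be added in general, and why the giant cluster drawn in \cite{xz} must be removed for $r>r_s/k$. Note that $r_s/k<r_{id}$, because $-\ln q>p$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] If $r>r_s/k$, there is $b>0$ such that, for each fixed $\epsilon\in(0,b)$, w.h.p.\ no solution has distance from $S$ in $[\epsilon n,bn]$.
\item[(b)] If $r_s/k<r<r_s$, the fraction of solutions in the largest cluster tends to $0$ in probability.
\item[(c)] If $\alpha p>(1+\alpha)q\ln(1/q)$, which holds for all large $\alpha$, then Theorem~\ref{thm:is} remains true with $r_{is}$ replaced by a strictly smaller constant.
\end{enumerate}
\end{proposition}

\begin{proof}
We use a fractional moment. Fix $\theta\in(0,1]$ and a set $U$ of $j$ variables, and let $e(U)$ be the number of scopes that meet $U$. Given $S$ and the scopes, the probability that some solution differs from $S$ exactly on $U$ is at most
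\[
\min\{1,d^jq^{e(U)}\}\le d^{\theta j}q^{\theta e(U)} .
\]
Since $\E q^{\theta e(U)}=(q^\theta+(1-q^\theta)u_j)^t$, a union bound over $U$ gives
\[
\Pr(Y_j>0)\le\binom nj n^{nh_\theta(j/n)},
\]
where $h_\theta$ is $h$ with $(\alpha,p)$ replaced by $(\theta\alpha,1-q^\theta)$. As $1-q^\theta\le p$, the function $h_\theta$ is convex. The proofs of Theorem~\ref{thm:id} and of the first claim of Theorem~\ref{thm:is} need only such a bound on $\Pr(Y_j>0)$. They therefore apply with $h_\theta$ in place of $h$, and with $r_{id}$ and $r_{is}$ replaced by
\[
r_{id}(\theta)=\frac{\theta\alpha}{k(1-q^\theta)}
\qquad\text{and}\qquad
r_{is}(\theta)=\frac{1+\theta\alpha}{k(1-q^\theta)} .
\]

(a) As $\theta\to0$, we have $r_{id}(\theta)\to r_s/k$.

(b) Choose $\epsilon<b$ with $\alpha\epsilon<h(1)$. By (a), w.h.p.\ the cluster of $S$ stays within distance $\epsilon n$ of $S$, so it has at most $2^nd^{\epsilon n}$ elements. By \eqref{eq:X}, its share $F$ of the solutions tends to $0$ in probability. Let $L$ be the share of a largest cluster. By Lemma~\ref{lem:unif}, given the instance, $S$ lies in that cluster with probability $L$. Hence $\E L^2\le\E F\to0$.

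(c) The derivative of $\ln r_{is}(\theta)$ at $\theta=1$ is $\alpha/(1+\alpha)-q\ln(1/q)/p$, which is positive by hypothesis. So $r_{is}(\theta)<r_{is}$ for $\theta$ slightly below $1$. The hypothesis holds for large $\alpha$ because $q\ln(1/q)<p$.
\end{proof}

The step from the planted solution to typical solutions in (b) is the one used by Achlioptas and Coja-Oghlan \cite{aco}. Zhao \cite{zhao} recently used it for $K$-SAT with logarithmic clause width.

\section{Energy valley of over constraint instances}\label{sec:en}

The \emph{energy} of an assignment is the number of constraints it violates. The single valley described in \cite{xz} for large $r$ also has a brief derivation.

Given $S$, the energy of a fixed assignment at distance $j=xn$ is binomial with $t$ trials. By the proof of Lemma~\ref{lem:first}, its success probability is
\[
(1-u_j)\,\frac{pd^k}{d^k-1}=p-p(1-x)^k+o(1),
\]
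uniformly in $j$. Hoeffding's inequality \cite{hoef} says that a binomial variable with $t$ trials deviates from its mean by $\lambda t$ or more with probability at most $2e^{-2\lambda^2t}$. For $\lambda=\sqrt{\alpha/r}$ this bound is $2d^{-2n}$. Taking a union bound over the $d^n$ assignments, we find that w.h.p.\ every assignment satisfies
\[
\Bigl|\frac{\text{energy}}{t}-\bigl(p-p(1-x)^k\bigr)\Bigr|\le\sqrt{\alpha/r}+o(1),
\]
where $xn$ is its distance from $S$. Thus, up to an error that vanishes as $r\to\infty$, the energy per constraint is an increasing function of the distance from $S$.

\section{Conclusion}

For $k\ge2$, $\alpha>0$ and $0<p<1-1/k$, the four structural statements of \cite{xz} follow from the convex function $h$ and the uniformity of the planted solution. The points $r_{id}$, $r_{is}$ and $r_s$ are where $h'(0)=0$, $h'(0)=-1$ and $h(1)=0$. The point $r_d$ is where $\min h=-h(1)$, so that a typical solution is too unlikely to have a partner at some distance for any of the roughly $\mu$ solutions to have one.

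The same uniformity rules out a giant cluster for $r_s/k<r<r_s$. We have not determined whether one exists for $r<r_s/k$, nor the least density at which a gap opens between all pairs of solutions.

\end{document}
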